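# A depth hierarchy for distributions generated by Lipschitz Barron functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Ge, Ma, Risteski and Arora proved that a composition of $l$ Lipschitz Barron functions, and any distribution it generates, can be approximated with $l$ hidden layers. They asked whether $l+1$ Barron functions are more expressive than $l$, and whether such a separation can hold for distributions.

We answer both questions for Lipschitz layers, the setting of their approximation theorem. For every $l$ and $a$, we construct a distribution generated from a Gaussian by $l+1$ functions that are 1-Lipschitz and have dimensions and Barron constants at most $n^{l+4}$. It is at constant Wasserstein distance from everything generated by $l$ such functions with dimensions and Barron constants at most $n^a$, in any latent dimension. A separation persists when the shallower model is allowed Lipschitz constants that are a small power of $n$.

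The proof adapts a rank method from algebraic complexity. It assumes nothing about the higher derivatives of the layers.

## 1 Introduction

A deep generative model produces a sample by passing Gaussian noise through a sequence of simple maps. Lee, Ge, Ma, Risteski and Arora [LGMRA17] proposed a precise meaning for "simple": each map should be Lipschitz and should satisfy Barron's Fourier condition [Bar93]. They showed that each such map costs one hidden layer of polynomial width.

This gives an increasing sequence of classes of distributions, indexed by the number of maps. Showing that the sequence really increases is harder than separating functions. A generator does not have to imitate any particular map. It may use more noise variables, and it may encode the sample in them however it likes.

This paper asks whether each additional Barron function lets us generate distributions that were out of reach before, even approximately.

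### 1.1 Our work

We prove a superpolynomial separation in Wasserstein distance between compositions of $l$ and of $l+1$ Lipschitz Barron functions, for every $l$ (Theorem 3.1). On the way we prove the corresponding $L^2$ separation for an explicit function (Theorem 3.2). It follows that the number of hidden layers in [LGMRA17, Theorem 3.1 and Corollary 3.3] cannot be lowered by even one, among polynomial-size networks built from Lipschitz blocks (Corollary 3.4).

The hard function approximates a vector of multilinear polynomials of the kind used by Limaye, Srinivasan and Tavenas [LST21] against algebraic circuits. Two further ideas are needed.

The first deals with roughness. A Lipschitz Barron function may be assembled from very high frequencies that mostly cancel, so its higher derivatives need not be small or even exist. We add noise between the layers, with a covariance that depends on the input. The Lipschitz condition makes this noise harmless. The noise damps each Fourier mode wherever that mode oscillates quickly, and it costs no additional depth.

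The second deals with the generator's freedom to re-encode. We show that any Lipschitz map with roughly Gaussian output is correlated with a linear isometry on a suitable random slice of its latent space. We also arrange that this weak correlation survives the hard function. Together these reduce the problem for distributions to a correlation bound for functions.

### 1.2 Related work

The closest result is [LGMRA17, Theorem 4.1]. It separates one Barron function from a composition of two, exponentially, for exact representation of functions. That paper leaves open both longer compositions and distributions.

Eldan and Shamir [ES16] and Daniely [Dan17] separate one hidden layer from two. Telgarsky [Tel16] separates depths that are far apart. Safran [Saf26] recently separated all adjacent depths of ReLU networks exponentially, with no restriction on the weights. In his construction the product of the target's Lipschitz constant and the radius of the data is exponential. In ours it is independent of $n$, but we restrict the approximator.

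Some restriction is to be expected. Vardi and Shamir [VS20] show that, for regular data, separating unrestricted polynomial-width networks with three or more hidden layers from deeper ones would settle open problems about threshold circuits.

For generative models, Bailey and Telgarsky [BT18] study the size needed to increase the dimension of the noise. Domingo-Enrich [DE22] separates depths of discriminators. Dogariu and Bruna [DB26] use the rank of Hermite coefficients to bound the width of one-hidden-layer diffusion drifts. We know of no published superpolynomial hierarchy for generators at all depths.

Our algebraic ingredients are borrowed. The partial derivative method is due to Nisan and Wigderson [NW96]. Blocks of unequal sizes, relative rank, and the resulting depth hierarchy for algebraic circuits are due to [LST21], with refinements in [LST22, BDS22]. The polynomials in Section 4.1 and Lemma 4.4 are a variant of those constructions. Lemma 4.6 uses the standard proof of the level-$k$ inequality [OD14]. Lemma 5.1 is in the spirit of random features for polynomial kernels [KK12].

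**Organization of the paper.** Section 2 defines the model and Section 3 states the results. Section 4 proves the separation for functions, and Section 5 the separation for distributions. Gaussian background and the approximation estimates are in the appendices.

### 1.3 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor. The nuclear norm is $\|\cdot\|_*$ and the unit ball is $\mathbb B$. We set $g_{i:1}=g_i\circ\dots\circ g_1$. Constants in $O(\cdot)$ are absolute.

The size parameter is $n=2^k$. The base distribution, in any dimension, is $\gamma=\mathcal N(0,I/n)$, so a block of $n$ coordinates has norm about 1. Its pushforward by $g$ is $g_*\gamma$. The Wasserstein distance $W_1$ is the infimum of $\mathbb E\|X-Y\|$ over couplings. Since $W_1\le W_2$, our lower bounds also hold for $W_2$.

## 2 Compositions of Barron functions

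**Definition 2.1.** For a bounded set $D\subset\mathbb R^m$, let $\|\omega\|_D=\sup_{u\in D}|\langle\omega,u\rangle|$. A real function $f$ is **$C$-Barron on $D$** if there are a constant $c$ and a complex measure $\nu$, locally finite on $\mathbb R^m\setminus\{0\}$, with
$$f(u)=c+\int\big(e^{\mathrm i\langle\omega,u\rangle}-1\big)\,\nu(d\omega)\quad(u\in D),\qquad \int\|\omega\|_D\,d|\nu|\le C .$$

In [LGMRA17] the measure has a density. Our lower bounds therefore cover their class, and Appendix B shows that our examples belong to it.

**Definition 2.2.** Let $L\ge1$. An **$(l,C,L)$-chain** is a composition $g=g_{l:1}$ of maps $g_i:\mathbb R^{m_{i-1}}\to\mathbb R^{m_i}$ with $m_1,\dots,m_l\le C$, for which there are bounded sets $D_i\subset\mathbb R^{m_i}$ satisfying the following.

1. (Initial set) $\gamma(D_0)\ge 1/2$.
2. (Lipschitz layers) $\operatorname{Lip}(g_i)\le L$.
3. (Barron layers) Each coordinate of $g_i$ is $C$-Barron on $D_{i-1}+L^{-1}\mathbb B$.
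4. (Compatible sets) $g_i(D_{i-1})\subseteq D_i$.

For $L=1$ these are the hypotheses of [LGMRA17, Theorem 3.1] with margin 1, except that $D_0$ need only carry half of the base distribution. The latent dimension $m_0$ is unrestricted.

## 3 A hierarchy theorem

### 3.1 Main theorem

**Theorem 3.1 (Main theorem).** There is an absolute constant $a_0$ with the following property. For all integers $l\ge1$ and $a\ge a_0$, there are integers $q\le K\le(800la)^{2^l}$ such that, whenever $k\ge K^{10}$ is a multiple of $q$ and $n=2^k$, there is a map $\Psi$ on $\mathbb R^{Kn}$ satisfying:

1. ($l+1$ functions suffice) $\Psi$ is an $(l+1,n^{l+4},1)$-chain, and $\Psi(0)=0$.
2. ($l$ functions do not) If $1\le L\le n^{1/K^5}$, then every $(l,n^a,L)$-chain $g$ with the same output space has
$$W_1(g_*\gamma,\Psi_*\gamma)\ \ge\ e^{-2K^3}L^{-2lK}.$$

The distribution $\Psi_*\gamma$ has second moment at most $K$. So for fixed $l$, $a$ and $L$, neither its scale nor the lower bound depends on $n$. The exponent $l+4$ does not depend on $a$.

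For functions the example is explicit, and the error does not decrease with $L$.

**Theorem 3.2.** With the same parameters, there is an explicit $(l+1,n^{l+4},1)$-chain $F$ on $\mathbb R^{Kn}$ such that every $(l,n^a,L)$-chain $g$ between the same spaces has
$$\|F-g\|_{L^2(\gamma)}\ \ge\ \tfrac12\|F\|_{L^2(\gamma)}\ \ge\ \tfrac14e^{-K^3}.$$

### 3.2 Consequences

Letting $a$ grow gives a single family of polynomial size that defeats every polynomial.

**Corollary 3.3.** For each $l$ there is $c_l>0$ such that, for infinitely many $n$, some $(l+1,n^{l+4},1)$-chain generates a distribution at $W_1$ distance at least $n^{-o(1)}$ from those of all $\big(l,\,n^{(\log_2 n)^{c_l}},\,2^{\sqrt{\log_2 n}}\big)$-chains.

*Proof.* For each large $a$, let $k$ be the least multiple of $q$ that is at least $K^{10}$. Then $k\le2(800la)^{10\cdot 2^l}$, so $a\ge k^{c_l}$. Also $2^{\sqrt k}\le n^{1/K^5}$, and the bound in Theorem 3.1 is $2^{-O(lk^{0.6})}$. ∎

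The next statement applies to ReLU networks. Only the blocks, as maps, must be $L$-Lipschitz. The weight matrices inside them may be far larger.

**Corollary 3.4.** There is an absolute $c>0$ with the following property. Let $\sigma$ be 1-Lipschitz with $|\sigma(0)|\le1$. Let $g$ be a network with $l$ hidden layers that is a composition of $l$ blocks $u\mapsto W'\sigma(Wu+b)+b'$, each $L$-Lipschitz with $1\le L\le n^{1/K^5}$. If all dimensions, weights and biases are at most $n^{ca}$ in absolute value, then
$$W_1(g_*\gamma,\Psi_*\gamma)\ge\tfrac12e^{-2K^3}L^{-2lK}.$$

The proof is in Appendix C.

### 3.3 Parameters for the proof

Set
$$A=200la,\qquad q_0=1,\qquad q_i=4Aq_{i-1}^2,\qquad t_i=q_i/q_{i-1}\quad(1\le i\le l).$$
Let $q=q_l=(4A)^{2^l-1}$, and put
$$\alpha=\sum_{j=1}^l\frac1{q_j},\qquad \delta_i=q_i\sum_{i<j\le l}\frac1{q_j}.$$
Then $\delta_0=\alpha$, $\delta_l=0$, and $\delta_i\le\alpha<1$. Each $\delta_ik$ is an integer, and
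$$t_i\delta_{i-1}=1+\delta_i.\tag{1}$$

Take a rooted tree whose root has $A+1$ children of height $l$, and in which each node of height $i\in[1,l]$ has $t_i$ children of height $i-1$. Let $\mathcal V$ be the set of non-root nodes. Those of height 0 are *leaves*, and the others are *internal*. There are $(A+1)q$ leaves and $I=\alpha(A+1)q$ internal nodes. Let
$$K=|\mathcal V|\le2(A+1)q\le(4A)^{2^l},\qquad d=Kn .$$
A vector $z\in\mathbb R^d$ consists of one block $z_v\in\mathbb R^n$ for each $v\in\mathcal V$, with coordinates indexed by $\{0,1\}^k$. When $z$ is random it is a *standard* Gaussian, so $z/\sqrt n\sim\gamma$.

Finally, put
$$N=n^{1/K^4},\qquad \eta=N^{-4K},\qquad M=n^{4a+6}.$$
Then $L^l\le N$ and $N\ge\max(2^{K^6},2^{\sqrt k})$. We take $a_0$ large, so that $N$ exceeds every quantity of the form $e^{O(K^3)}$ or $k^{O(1)}$ that appears below. Since $M\le 2^{k^{1.2}}$, any fixed power of $M$ times $e^{-\Omega(k^2)}$ is less than $1/n$.

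## 4 Separation between compositions of $l$ and $l+1$ Barron functions

### 4.1 Definition of $F$

Let $\theta_0\in\{0,1\}^{(1-\alpha)k}$ and $\theta_1,\dots,\theta_l\in\{0,1\}^k$. To a node $v$ of height $i$ we attach an array of polynomials $P_v(\theta_{\le i};s)$, where $s\in\{0,1\}^{\delta_ik}$. For a leaf, $P_v(\theta_0;s)=z_v(\theta_0s)$. For an internal node with children $v_1,\dots,v_{t_i}$,
$$P_v(\theta_{\le i};s)=\frac1{\sqrt n}\sum_{\tau\in\{0,1\}^k}(-1)^{\theta_i\cdot\tau}\,z_v(\tau)\prod_{j=1}^{t_i}P_{v_j}\big(\theta_{<i};(s\tau)_j\big).\tag{2}$$
Here the concatenation $s\tau$ is cut into $t_i$ equal pieces $(s\tau)_j$. They have the right length by (1).

Let $P_\theta$ be the product of $P_v(\theta;\emptyset)$ over the children $v$ of the root. Let $P=m^{-1/2}(P_\theta)_\theta$, where $m=n^{l+1-\alpha}$ is the number of values of $\theta$.

**Definition 4.1.** A polynomial on $\mathbb R^d$ is **full** if:

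- it is linear in each block;
- it depends on each leaf block $z_v$ only through its projection to some subspace $E_v$ of dimension $n^\alpha$;
- in orthonormal bases, its coefficient matrix is $n^{-I/2}$ times an orthogonal matrix. Here a row chooses one coordinate in each leaf space $E_v$, and a column chooses one coordinate in each internal block.

A full polynomial has mean 0 and $L^2$ norm 1. It remains full if each block is rotated.

Every $P_\theta$ is full. Indeed, expanding (2) gives one monomial, with coefficient $\pm n^{-I/2}$, for each choice of strings $\tau$ at the internal nodes. The strings $s$ at the leaves are obtained by rearranging the bits of these $\tau$. So the coefficient matrix is $n^{-I/2}$ times a signed permutation matrix.

We keep all sign patterns $\theta_i$ because this makes the sum in (2) an orthogonal transformation. The products are then the only obstacle to a dimension-free Lipschitz bound. We define $F$ by replacing each factor $u$ by $B\sin(u/B)$, for a suitable $B$ at each level, and rescaling. Appendix B gives the details and proves the following.

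**Lemma 4.2.** The map $F=f_{l+1:1}$ has 1-Lipschitz layers with $f_i(0)=0$ and dimensions at most $Kn^{l+1}$. Each coordinate of each $f_i$ is either a linear functional of norm at most 1, or a trigonometric polynomial $\sum c_\omega e^{\mathrm i\langle\omega,u\rangle}$ with $\sum|c_\omega|\|\omega\|\le n^{(l+1)/2}$. For some $\lambda\in[1,e^{K^3}]$,
$$\big\|\lambda F(z/\sqrt n)-P(z)\big\|_{L^2}\le0.1 .$$
In particular, $F$ is an $(l+1,n^{l+4},1)$-chain, with $D_i=2\sqrt K\,\mathbb B$.

### 4.2 A technique to bound correlations

The lower bounds rest on the next result. We state it for affine slices of the latent space, as needed in Section 5.

**Theorem 4.3.** Let $g$ be an $(l,n^a,L)$-chain with $L^l\le N$. Let $\pi:\mathbb R^d\to\mathbb R^{m_0}$ be affine and $n^{-1/2}$-Lipschitz, with
$$\Pr[\operatorname{dist}(\pi z,D_0)>\eta]\le e^{-\sqrt n}.\tag{3}$$
Let $Q=(c_jQ_j)_{j\le m_l}$, where each $Q_j$ is full and $\sum c_j^2\le1$. Then
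$$|\mathbb E\langle g(\pi z),Q(z)\rangle|\le3N^{-3K}.$$

Fix subspaces $E_v$ of dimension $n^\alpha$ for the leaves, and put $E_v=\mathbb R^n$ for internal nodes. For $S\subseteq\mathcal V$, let $b(S)$ be its number of leaves, and let
$$w(S)=\alpha\, b(S)-\#\{\text{internal nodes in }S\}.$$
View a complex tensor $\Gamma$ on $\bigotimes_{v\in S}E_v$ as an $r\times c$ matrix, with leaves indexing rows and internal nodes indexing columns. Define
$$\rho(\Gamma)=\|\Gamma\|_*/(rc)^{1/4}.$$
This is a convex substitute for the relative rank of [LST21]. It is a norm, and it is multiplicative under tensor products over disjoint sets of nodes. Since $\|\Gamma\|_*\le\sqrt{\min(r,c)}\,\|\Gamma\|$ and $r/c=n^{w(S)}$,
$$\rho(\Gamma)\le n^{-|w(S)|/4}\|\Gamma\|.\tag{4}$$

Call $S$ **$i$-heavy** if $b(S)>Aq_i$. The whole set $\mathcal V$ is $l$-heavy.

**Lemma 4.4.** Let $1\le i\le l$. If an $i$-heavy set $S$ is partitioned into parts $S'$, none of them $(i-1)$-heavy, then $\sum_{S'}|w(S')|>A$.

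*Proof.* Let $\chi=\sum_{j=i}^l1/q_j\in[1/q_i,2/q_i]$. For each part, $w(S')$ is an integer multiple of $1/q_{i-1}$ plus $b(S')\chi$. Moreover,
$$0\le b(S')\chi\le 2Aq_{i-1}/q_i=1/(2q_{i-1}).$$
Hence $|w(S')|\ge b(S')\chi\ge b(S')/q_i$. Now sum over the parts. ∎

We will apply $\rho$ to $\nabla_Sf$, the tensor of mixed derivatives of $f$ with one derivative along $E_v$ for each $v\in S$. First we replace the chain by a function whose derivatives we can control. Write $Tf(z)=\mathbb E f(z+\eta G)$, where $G$ is a standard Gaussian in $\mathbb R^d$.

**Lemma 4.5 (Regularization).** Under the hypotheses of Theorem 4.3, there are smooth maps $y_i:\mathbb R^d\to\mathbb R^{m_i}$ for $0\le i\le l$, with bounded derivatives and $\|y_i\|\le M$, such that:

1. Each coordinate of $y_0$ is a sum of functions of one variable.
2. For $i\ge1$,
$$y_i=\int e^{\Phi_\omega}\,\nu_i(d\omega),\qquad \Phi_\omega=\mathrm i\,T\langle\omega,y_{i-1}\rangle-\tfrac12V_\omega,\qquad V_\omega=\eta^2\,T\big(\langle\omega,y_{i-1}\rangle^2\big),$$
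where $\nu_i$ is a $\mathbb C^{m_i}$-valued measure on $M\mathbb B$ of total variation at most $M$.
3. For some constant vector $c$, we have $\|y_l+c-g\circ\pi\|_{L^2}\le2N^{-3K}$.

The formula in item 2 comes from feeding the $i$th layer the point $Ty_{i-1}(z)$ plus Gaussian noise of covariance $\eta^2T(y_{i-1}y_{i-1}^\top)(z)$. This covariance has small trace regardless of the dimension, so a Lipschitz layer barely notices it. The proof is in Appendix C.

The purpose of this choice is that the damping term $V_\omega$ controls the derivatives of the whole exponent, including its own.

**Lemma 4.6.** For $\|\omega\|\le M$ and nonempty $S$, we have pointwise
$$\|\nabla_S\Phi_\omega\|\le\eta^{-3|S|}(1+V_\omega).$$

*Proof.* Let $r=|S|$. By Gaussian integration by parts, for bounded real $f$,
$$\|\nabla_STf(z)\|=\eta^{-r}\sup_R\mathbb E[f(z+\eta G)R(G)],$$
where $R$ ranges over multilinear forms on $(E_v)_{v\in S}$ of $L^2$ norm 1.

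Put $u=\langle\omega,y_{i-1}\rangle$, so that $|u|\le M^2$. Cauchy–Schwarz gives
$$\|\nabla_STu\|\le\eta^{-r-1}\sqrt{V_\omega}\le\tfrac12\eta^{-2r}(1+V_\omega).$$
Next take $f=\eta^2u^2\in[0,M^4]$ and $p=4\ln M\le\eta^{-2}$. Hölder's inequality and hypercontractivity give
$$\mathbb E[f(z+\eta G)R(G)]\le (M^4)^{1/p}\,V_\omega^{1-1/p}\,p^{r/2}\le e(1+V_\omega)\eta^{-r}.$$
Thus $\|\nabla_SV_\omega\|\le e\,\eta^{-2r}(1+V_\omega)$. Combining the two bounds gives $\|\nabla_S\Phi_\omega\|\le2\eta^{-2r}(1+V_\omega)$, which suffices. ∎

The bound in Lemma 4.6 contains no power of $M$. So in the next proof we pay a fixed power of $M$ per layer, rather than one per derivative.

**Lemma 4.7.** For every $z$ and every coordinate $j$, we have $\rho\big(\nabla_{\mathcal V}(y_l)_j(z)\big)\le n^{-a-1}$.

*Proof.* Let $\Delta_i$ be the supremum of
$$\rho\big(\nabla_S\langle x,y_i\rangle(z)\big)\quad\text{and}\quad\rho\big(\nabla_S(\langle x,y_i\rangle^2)(z)\big)$$
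over all points $z$, unit vectors $x$ and $i$-heavy sets $S$.

A 0-heavy set has at least three nodes. Both $\langle x,y_0\rangle$ and its square are sums of functions of at most two variables. Hence $\Delta_0=0$.

Let $i\ge1$. Both $\langle x,y_i\rangle$ and its square are integrals, against measures of total variation at most $M^2$, of functions $e^\Phi$ with $\Phi=\Phi_\omega+\Phi_{\omega'}$. (For the first, take $\omega'=0$.) Put $V=V_\omega+V_{\omega'}$, so that $|e^\Phi|=e^{-V/2}$. For an $i$-heavy set $S$, the chain rule gives
$$\nabla_Se^\Phi=e^\Phi\sum_{\mathcal P}\ \bigotimes_{S'\in\mathcal P}\nabla_{S'}\Phi ,$$
where $\mathcal P$ ranges over the at most $K^K$ partitions of $S$. We bound $\rho$ of each tensor product.

*Case 1: no part is $(i-1)$-heavy.* By (4), Lemma 4.4 and Lemma 4.6, it is at most
$$n^{-A/4}\,\eta^{-3K}(2+V)^K.$$

*Case 2: some part $S'$ is $(i-1)$-heavy.* The operator $T$ is an average of translations and $\rho$ is a norm. Therefore
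$$\rho(\nabla_{S'}\Phi)\le2\big(M+\tfrac12M^2\big)\Delta_{i-1}\le3M^2\Delta_{i-1}.$$
On the other parts we use $\rho\le\|\cdot\|$ and Lemma 4.6. The product is at most
$$3M^2\Delta_{i-1}\,\eta^{-3K}(2+V)^K.$$

The damping now absorbs the powers of $V$, since $(2+V)^Ke^{-V/2}\le(2K)^K$. With $H=(2K^2\eta^{-3})^K$, we obtain
$$\Delta_i\le M^2H\max\big(n^{-A/4},\,3M^2\Delta_{i-1}\big).$$
Since $3H\le Nn^{12/K^2}\le n$, induction gives
$$\Delta_l\le(nM^4)^l\,n^{-A/4}=n^{l(16a+25)-50la}\le n^{-a-1}.\qquad∎$$

*Proof of Theorem 4.3.* The map $y_l$ does not depend on the subspaces $E_v$. So for each $j$ we may apply Lemma 4.7 with the subspaces of $Q_j$.

By integration by parts, $\mathbb E[(y_l)_jQ_j]$ is the inner product of $\mathbb E\nabla_{\mathcal V}(y_l)_j$ with the coefficient matrix of $Q_j$. That matrix is $n^I\times n^I$ and has operator norm $n^{-I/2}$. Hence
$$|\mathbb E[(y_l)_jQ_j]|\le\rho\big(\mathbb E\nabla_{\mathcal V}(y_l)_j\big)\le n^{-a-1}.$$
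As $\sum|c_j|\le\sqrt{m_l}\le n^a$, we get $|\mathbb E\langle y_l,Q\rangle|\le1/n$. Finally, $\mathbb EQ=0$ and $\|Q\|_{L^2}\le1$, so Lemma 4.5(3) completes the proof. ∎

### 4.3 $F$ is far from every composition of $l$ Barron functions

*Proof of Theorem 3.2.* Take $\pi z=z/\sqrt n$. By Gaussian concentration, the probability in (3) is at most $e^{-\eta^2n/2}\le e^{-\sqrt n}$. Lemma 4.2 and Theorem 4.3 give
$$\|F-g\|_{L^2(\gamma)}\ge\mathbb E\langle F(\pi z)-g(\pi z),P(z)\rangle\ge\frac{0.9}\lambda-3N^{-3K}\ge\frac{0.8}\lambda .$$
Lemma 4.2 also gives $0.9/\lambda\le\|F\|_{L^2(\gamma)}\le1.1/\lambda$. ∎

## 5 Separation for distributions

### 5.1 Definition of $\Psi$

Let $\mathbb S=\{x\in\mathbb R^d:\|x_v\|=1\text{ for all }v\}$. Given orthogonal maps $O_1,\dots,O_{n^2}$ of $\mathbb R^d$ that preserve each block, define
$$\mathbf F(x)=\tfrac1n\big(F(O_rx)\big)_{r\le n^2},\qquad \mathbf P(z)=\tfrac1n\big(P(O_rz)\big)_{r\le n^2}.$$
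The map $\mathbf F$ is 1-Lipschitz, and $\mathbf P$ has the form required of $Q$ in Theorem 4.3.

In the next lemma the supremum is inside the expectation. This lets us apply it when $x$ depends on $z$ in an unknown way.

**Lemma 5.1.** There are $\beta\in[0.8/\lambda,\,2\sqrt K]$ and a choice of the $O_r$ such that
$$\mathbb E_z\sup_{x\in\mathbb S}\Big|\langle\mathbf F(x),\mathbf P(z)\rangle-\beta\prod_{v}\big\langle x_v,z_v/\sqrt n\big\rangle\Big|=O(K/\sqrt n).$$

*Proof.* Let $O$ act on each block by an independent Haar orthogonal matrix. Fix $x\in\mathbb S$ and $z$. Given $Ox$, the blocks $(Oz)_v$ are independent, with means $\langle x_v,z_v\rangle(Ox)_v$. Since $P$ is multilinear,
$$\mathbb E_O\langle F(Ox),P(Oz)\rangle=\beta\prod_v\langle x_v,z_v/\sqrt n\rangle,\qquad \beta:=\mathbb E\langle F(\xi),P(\sqrt n\,\xi)\rangle,$$
where $\xi$ is uniform on $\mathbb S$.

To estimate $\beta$, write a Gaussian $z$ as $z_v=\sqrt n\,r_v\xi_v$, with independent radii and directions. Then $\mathbb E r_v^2=1$ and $\mathbb E(r_v-1)^2\le2/n$. By Lemma 4.2,
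$$\beta\prod_v\mathbb Er_v=\mathbb E\langle F(\xi),P(z)\rangle\ge\frac{0.9}\lambda-\sqrt{2K/n}.$$
The middle expression is at most $\sqrt K$, and $\frac12\le\prod_v\mathbb E r_v\le1$. This gives both bounds on $\beta$.

Now take the $O_r$ to be independent copies of $O$. By symmetrization, the expected supremum in the lemma is at most twice
$$\mathbb E\sup_{\|x\|\le\sqrt K}\Big|n^{-2}\sum_r\epsilon_r\langle F(O_rx),P(O_rz)\rangle\Big|,$$
where the $\epsilon_r$ are independent signs. Given $z$ and the $O_r$, this process vanishes at $x=0$. Its increments are subgaussian with parameter $\varsigma\|x-x'\|$, where $\varsigma^2=n^{-4}\sum_r\|P(O_rz)\|^2$.

Dudley's inequality bounds its expected supremum by $O(\varsigma\sqrt{Kd})$. Since $\mathbb E\varsigma\le1/n$, the claimed bound holds on average over the $O_r$, and hence for some choice. ∎

Fix these rotations and set
$$\Psi(x)=\tfrac1{\sqrt2}\big(x,\mathbf F(x)\big).$$
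With $c=1/(\sqrt2\,n)$, its first layer is $x\mapsto\big(x/\sqrt2,(cf_1(O_rx))_r\big)$. Its $i$th layer, for $i\ge2$, is $(x,(u_r)_r)\mapsto\big(x,(cf_i(u_r/c))_r\big)$.

These maps are 1-Lipschitz, fix 0, and have dimensions at most $n^{l+4}$. Their coordinates obey the bounds of Lemma 4.2, which are unchanged by rotation and by $f\mapsto cf(\cdot/c)$. Taking $D_i=2\sqrt K\,\mathbb B$ proves part 1 of Theorem 3.1.

### 5.2 Lipschitz generators have correlated slices

**Lemma 5.2.** Let $X:\mathbb R^{m_0}\to\mathbb R^d$ be $L_1$-Lipschitz with $1\le L_1\le 2N$. Suppose that under $\gamma$, for every $v$,
$$\mathbb E\|X_v-\mathbb EX_v\|\ge\tfrac12,\qquad\mathbb E\|X_v\|\le1.2 .$$
Then there is a random affine $n^{-1/2}$-Lipschitz map $\pi:\mathbb R^d\to\mathbb R^{m_0}$, independent of $z$, such that $\pi z\sim\gamma$ and, with probability $1-O(KL_1^4/n)$,
$$\|X_v(\pi z)\|\le2\quad\text{and}\quad\big\langle X_v(\pi z),z_v/\sqrt n\big\rangle\ge\frac1{64L_1^2}\qquad\text{for all }v .$$

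*Proof.* We may assume $m_0\ge d$, by adding dummy variables and projecting them away at the end. Let $\kappa=1/(4L_1)$. Write the latent vector as $\zeta=\sqrt{1-\kappa^2}\,\zeta_0+\kappa\zeta_1$, with independent $\zeta_0,\zeta_1\sim\gamma$. Consider the averaged Jacobian
$$J(\zeta_0)=\mathbb E_{\zeta_1}\nabla X(\zeta)=\frac n\kappa\,\mathbb E_{\zeta_1}\big[X(\zeta)\zeta_1^\top\big].\tag{5}$$
Let $J_v$ be its rows in block $v$, and put $\varphi_v=\|J_v\|/\sqrt n$.

*Each $\varphi_v$ is usually bounded below.* The matrix $\nabla X_v$ has $n$ rows, so $\|\nabla X_v\|^2\le nL_1^2$. Split the variance of $X_v$ by conditioning on $\zeta_0$, and apply the Poincaré inequality to both terms. This gives
$$\tfrac14\le\mathbb E\|X_v-\mathbb EX_v\|^2\le\kappa^2L_1^2+\mathbb E\varphi_v^2 .$$
So $\mathbb E\varphi_v^2\ge3/16$.

Bessel's inequality gives $\|\mathbb E[h\zeta_1^\top]\|\le\|h\|_{L^2}/\sqrt n$ for vector-valued $h$. By (5), $\varphi_v$ is therefore $(L_1/\kappa)$-Lipschitz in $\zeta_0$, and its variance is at most $16L_1^4/n$. Hence $\varphi_v^2\ge1/8$ except with probability $O(L_1^4/n)$.

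*The slice.* Choose measurably a polar decomposition $J=RU$, with $R=(JJ^\top)^{1/2}$ and $UU^\top=I_d$. Put $z=\sqrt n\,U\zeta_1$, and define
$$\pi(z')=\sqrt{1-\kappa^2}\,\zeta_0+\kappa(\zeta_1-U^\top U\zeta_1)+\kappa U^\top z'/\sqrt n .$$
Given $\zeta_0$, the vector $z$ is a standard Gaussian independent of $\zeta_1-U^\top U\zeta_1$. So $z$ is independent of $\pi$, and $\pi z=\zeta$.

*The correlation.* The operator norm of $R$ is at most $L_1$, so $R\succeq JJ^\top/L_1$. By (5),
$$\mathbb E_{\zeta_1}\langle X_v,z_v/\sqrt n\rangle=\frac\kappa n\operatorname{tr}R_{vv}\ge\frac{\kappa\varphi_v^2}{L_1}.$$
This is at least $1/(32L_1^2)$ when $\varphi_v^2\ge1/8$.

The variance of $\|X_v\|$ is at most $L_1^2/n$. Thus $\mathbb E\|X_v\|^2\le2$, and $\|X_v\|\le2$ except with probability $O(L_1^2/n)$.

The gradient of $\langle X_v,z_v/\sqrt n\rangle$ in $\zeta_1$ has norm at most $\kappa L_1\|z_v\|/\sqrt n+\|X_v\|$. So its expected conditional variance given $\zeta_0$ is $O(1/n)$. Chebyshev's inequality and a union bound over $v$ finish the proof. ∎

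### 5.3 Proof of main theorem

Let $\varepsilon=W_1(g_*\gamma,\Psi_*\gamma)$. We may assume $\varepsilon\le0.1$. Write $\sqrt2\,g=(X,Y)$, matching the two parts of $\Psi$. This map is $L_1$-Lipschitz for $L_1=2L^l\le2N$. Its law is within $\sqrt2\,\varepsilon$ of the law of $(x,\mathbf F(x))$, where $x\sim\gamma$.

*The output lies near the graph of $\mathbf F$.* The function
$$\psi(x,y)=\|y-\mathbf F(x)\|+\operatorname{dist}(x,\mathbb S)$$
is 3-Lipschitz. Its mean under the law of $(x,\mathbf F(x))$ is at most $\sqrt{2K/n}$. So $\psi(X,Y)$ has mean at most $5\varepsilon+\sqrt{2K/n}$, and variance at most $9L_1^2/n$. If $\hat X$ is a nearest point of $\mathbb S$ to $X$, it follows that
$$\|Y-\mathbf F(\hat X)\|_{L^2}\le\|\psi(X,Y)\|_{L^2}\le5\varepsilon+N^{-3K}.\tag{6}$$

*Choosing the slice.* By symmetry and convexity, $\mathbb E\|x_v-c\|\ge\mathbb E\|x_v\|\ge1-\sqrt{2/n}$ for every constant $c$. Also $\mathbb E\|x_v\|\le1$. Replacing $x_v$ by $X_v$ changes these expectations by at most $\sqrt2\,\varepsilon$, so Lemma 5.2 applies. From now on we evaluate $X$ and $Y$ at $\pi z$. We estimate
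$$Z=\mathbb E\langle Y,\mathbf P(z)\rangle$$
in two ways.

*Lower bound.* On the event in Lemma 5.2,
$$\prod_v\langle\hat X_v,z_v/\sqrt n\rangle\ge s:=(128L_1^2)^{-K}.$$
This product always has absolute value at most $\prod_v\|z_v/\sqrt n\|$, which has $L^2$ norm 1. Its expectation is therefore at least $s/2-O(L_1^2\sqrt{K/n})$. By Lemma 5.1 and (6),
$$Z\ge\tfrac12\beta s-5\varepsilon-O(N^{-3K}).$$

*Upper bound.* Since $\pi z\sim\gamma$, we have $\Pr[\operatorname{dist}(\pi z,D_0)>\eta]\le e^{-\eta^2n/2}\le e^{-2\sqrt n}$. By Markov's inequality, $\pi$ satisfies (3) except with probability $e^{-\sqrt n}$.

When it does, apply Theorem 4.3 with $Q=(0,\mathbf P)$. When it does not, we still have $|\mathbb E_z\langle Y,\mathbf P\rangle|\le L_1\sqrt K$, because $\mathbf P$ has mean 0. Hence $Z=O(N^{-3K})$.

Now $\beta s\ge0.8\,e^{-K^3}512^{-K}L^{-2lK}\ge N^{-2K-1}$, which dominates the error terms. Comparing the two bounds gives
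$$\varepsilon\ge\beta s/20\ge e^{-2K^3}L^{-2lK}.\qquad∎$$

## 6 Conclusion

Under the hypotheses of the multilayer Barron theorem, each additional function in the composition gives a superpolynomial gain, for distributions as well as for functions.

Several questions remain. Our gap is $n^{(\log n)^{c_l}}$, and we do not know whether it can be made exponential. The rotations in $\Psi$ are random, and an explicit choice would be preferable. Finally, we allow the shallower model Lipschitz constants only up to a small power of $n$. Allowing arbitrary polynomial Lipschitz constants at large depths would have to confront the barrier of [VS20].

## References

- [Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.
- [BDS22] C. S. Bhargav, S. Dutta, N. Saxena. Improved lower bound, and proof barrier, for constant depth algebraic circuits. *MFCS*, 2022.
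- [BT18] B. Bailey, M. Telgarsky. Size-noise tradeoffs in generative networks. arXiv:1810.11158.
- [Dan17] A. Daniely. Depth separation for neural networks. *COLT*, 2017.
- [DB26] E. Dogariu, J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875.
- [DE22] C. Domingo-Enrich. Depth and feature learning are provably beneficial for neural network discriminators. *COLT*, 2022.
- [ES16] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- [KK12] P. Kar, H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.
- [LGMRA17] H. Lee, R. Ge, T. Ma, A. Risteski, S. Arora. On the ability of neural nets to express distributions. arXiv:1702.07028.
- [LST21] N. Limaye, S. Srinivasan, S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*, 2021.
- [LST22] N. Limaye, S. Srinivasan, S. Tavenas. On the partial derivative method when applied to lopsided set-multilinear polynomials. *CCC*, 2022.
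- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- [Saf26] I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
- [Tel16] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [VS20] G. Vardi, O. Shamir. Neural networks with small weights and depth-separation barriers. arXiv:2006.00625.

## A Background from Gaussian analysis

We use the following standard facts; see [OD14, Ver18].

1. (Poincaré) For locally Lipschitz $f$, $\operatorname{Var}_\gamma f\le\frac1n\mathbb E_\gamma\|\nabla f\|^2$.
2. (Concentration) If $\gamma(D)\ge\frac12$, then $\gamma\{u:\operatorname{dist}(u,D)>t\}\le e^{-nt^2/2}$. If $\xi\sim\mathcal N(0,\Sigma)$, then $\Pr[\|\xi\|>(1+t)\sqrt{\operatorname{tr}\Sigma}]\le e^{-t^2/2}$.
3. (Hypercontractivity) A polynomial $R$ of degree $r$ in Gaussian variables satisfies $\|R\|_{L^p}\le(p-1)^{r/2}\|R\|_{L^2}$ for $p\ge2$.
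4. (Dudley) Suppose a centered process on $r\mathbb B\subset\mathbb R^d$ vanishes at 0 and has subgaussian increments with parameter $\varsigma\|x-x'\|$. Then its expected absolute supremum is $O(\varsigma r\sqrt d)$.

## B $F$ is a composition of Barron functions

*Proof of Lemma 4.2.* Give the root height $l+1$ and the array $(P_\theta)_\theta$, and set $t_{l+1}=A$. Then every product at height $i$ has $t_i+1$ factors.

Let the state $\mathsf X_i$ consist of the arrays of all nodes of height $i$, together with the blocks $z_v$ of the higher non-root nodes. Divide each array or block by the square root of its length. There are at most $K$ of them, each of length between $n$ and $n^{l+1}$. We have $\mathsf X_0=z/\sqrt n$ and $\mathsf X_{l+1}=P(z)$.

Define $h_i$ by the rule that takes $\mathsf X_{i-1}$ to $\mathsf X_i$, with each product $\prod_ju_j$ of unnormalized entries replaced by
$$\phi_i(u)=\prod_jB_i\sin(u_j/B_i).$$
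Unused blocks are copied. The scales are chosen from the top down:
$$B_{l+1}=8^K,\qquad\Lambda_i=\sqrt K\,B_i^{t_i},\qquad B_{i-1}=B_i\Lambda_i .$$

*Lipschitz constant.* The partial derivatives of $\phi_i$ are at most $B_i^{t_i}$ in absolute value. In the array of products at a node, all entries of any one input array are used equally often. So the root mean square change of the products is at most $B_i^{t_i}$ times the sum of the root mean square changes of the $t_i+1\le K$ inputs.

The sum over $\tau$ in (2) is an orthogonal transformation, and different nodes have disjoint inputs. By Cauchy–Schwarz, $\operatorname{Lip}(h_i)\le\Lambda_i$.

*Error.* We have
$$\Big|\phi_i(u)-\prod_ju_j\Big|\le\frac{1}{6B_i^2}\Big|\prod_ju_j\Big|\sum_ju_j^2 .$$
In the exact state $\mathsf X_{i-1}$, the factors $u_j$ of a product are independent polynomials of degree at most $K$ and $L^2$ norm 1. Hypercontractivity bounds the $L^2$ norm of the right side by $K5^{3K/2}/(6B_i^2)$. Summing squares over the arrays gives
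$$\|h_i(\mathsf X_{i-1})-\mathsf X_i\|_{L^2}\le23^K/B_i^2 .$$
Later layers multiply this error by at most $\prod_{j>i}\Lambda_j=B_i/8^K$. Therefore
$$\|h_{l+1:1}(\mathsf X_0)-P\|_{L^2}\le(l+1)(23/64)^K\le0.1 .$$

*Rescaling.* Put $\lambda_i=\prod_{j\le i}\Lambda_j$ and $\lambda=\lambda_{l+1}$. Define $f_i(u)=h_i(\lambda_{i-1}u)/\lambda_i$. Then $f_i$ is 1-Lipschitz, $f_i(0)=0$, and $\lambda F=h_{l+1:1}$. Since $B_{i-1}\le B_i^{2t_i}$,
$$\ln\lambda\le\ln B_0\le2^{l+1}AqK\ln8\le K^3 .$$

*Fourier bound.* As a function of the normalized state, $\phi_i$ has Fourier mass $B_i^{t_i+1}$, at frequencies of norm at most $\sqrt{Kn^{l+1}}/B_i$. A non-copied coordinate of $h_i$ is a combination of such functions whose coefficients have absolute sum at most 1, because its array has length at least $n$. So it has $\sum|c_\omega|\|\omega\|\le\Lambda_in^{(l+1)/2}$. Passing to $f_i$ divides this by $\Lambda_i$.

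On a ball centered at 0, a linear functional of norm at most 1 agrees with a smooth periodic ridge function having $\sum|c_\omega|\|\omega\|=O(1)$. Hence every coordinate of $f_i$ is $O(\sqrt K\,n^{(l+1)/2})$-Barron on $(2\sqrt K+1)\mathbb B$. Finally, $\gamma(2\sqrt K\,\mathbb B)\ge3/4$ by Markov's inequality. ∎

To obtain Fourier densities as in [LGMRA17], multiply by a cutoff that equals 1 on the ball, has Fourier $L^1$ norm at most 2, and has arbitrarily small first Fourier moment. Such a cutoff is obtained from $|\mathcal Q|^{-1}\mathbf 1_{\mathcal Q}*\mathbf 1_{(1+\delta)\mathcal Q}$, for a centered cube $\mathcal Q$ and small $\delta$, by mollifying and dilating.

## C Omitted proofs in Sections 3 and 4

*Proof of Lemma 4.5.* Translate each space so that $\pi(0)=0$ and $g_i(0)=0$. The translation of the output accounts for the vector $c$.

**Step 1: finite Fourier measures.** Let $U_i=(D_{i-1}+L^{-1}\mathbb B)\cap\sqrt n\,\mathbb B$. We construct a real map
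$$\tilde g_i(u)=\int e^{\mathrm i\langle\omega,u\rangle}\nu_i(d\omega),$$
with $\nu_i$ as in the lemma, such that $\|\tilde g_i-g_i\|\le\eta$ on $U_i$. If $U_i$ is empty, take $\nu_i=0$. Otherwise fix $u_0\in U_i$.

A set $D$ containing a ball of radius $1/L$ has $\|\omega\|_D\ge\|\omega\|/L$. Combining the Barron representations of the coordinates, we get on $U_i$
$$g_i(u)=g_i(u_0)+\int\big(e^{\mathrm i\langle\omega,h\rangle}-1\big)\nu(d\omega),\qquad h=u-u_0,\qquad\int\|\omega\|\,d|\nu|\le n^{2a+1}.$$
Let $\Theta=n^{2a+4}$. Discard the frequencies with $\|\omega\|>\Theta$. For $\|\omega\|<1/\Theta$, replace the integrand by
$$\Theta\|\omega\|\big(e^{\mathrm i\langle\omega,h\rangle/(\Theta\|\omega\|)}-1\big).$$
By Taylor's theorem this changes it by at most $\|\omega\|\|h\|^2/\Theta$.

Since $\|h\|^2\le4n$, the total error is at most $n^{2a+1}(2+4n)/\Theta\le\eta$. The resulting measure, including its atom at 0, has total variation at most $n+2\Theta n^{2a+1}\le M$, and is supported in $\Theta\mathbb B$. Taking the real part of the function preserves these bounds.

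**Step 2: the maps $y_i$.** Let $y_0$ be $\pi$ composed with a smooth coordinatewise cutoff that is the identity on $[-n,n]$, is bounded by $2n$, and has bounded derivatives. This gives item 1. For $i\ge1$ define
$$y_i(z)=\mathbb E_\xi\,\tilde g_i\big(Ty_{i-1}(z)+\xi\big),\qquad\xi\sim\mathcal N\big(0,\ \eta^2\,T(y_{i-1}y_{i-1}^\top)(z)\big).$$
The Gaussian characteristic function gives item 2. Clearly $\|y_i\|\le M$. All derivatives of $y_i$ are bounded, because this holds for $T$ applied to any bounded function.

**Step 3: accuracy.** Let
$$\Omega=\{z:\|z\|\le2\sqrt d,\ \operatorname{dist}(\pi z,D_0)\le\eta\},$$
and let $\Omega_i$ be its closed neighborhood of radius $2(l-i)\eta\sqrt d$. On $\Omega_0$ we have $\|\pi z\|\le3\sqrt K$, $\operatorname{dist}(\pi z,D_0)\le N\eta$, and $y_0=\pi$. We show by induction that
$$\|y_i-g_{i:1}\circ\pi\|\le N^{3i}\eta\quad\text{on }\Omega_i.\tag{7}$$
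Note that $N^{3l}\eta\le N^{-3K}$.

Take $z\in\Omega_i$ and put $p=g_{i-1:1}(\pi z)$. Then $\|p\|\le N^i$ and $\operatorname{dist}(p,D_{i-1})\le N^i\eta$. By the induction hypothesis, $\|y_{i-1}\|\le N^i$ on $\Omega_{i-1}$. Also $z+\eta G\in\Omega_{i-1}$ except with probability $e^{-d/2}$, and in that case we can use $\|y_{i-1}\|\le M$. It follows that
$$\|Ty_{i-1}(z)-p\|\le N^{3i-3}\eta+N^i\eta,\qquad\mathbb E\|\xi\|^2\le2N^{2i}\eta^2 .$$
So, except with probability $e^{-(k-1)^2/2}$, the point $Ty_{i-1}(z)+\xi$ is within $(N^{3i-3}+3kN^i)\eta$ of $p$. It then lies in $U_i$. Using Step 1 and $\operatorname{Lip}(g_i)\le N$,
$$\|y_i(z)-g_i(p)\|\le\eta+N(N^{3i-3}+3kN^i)\eta+2Me^{-(k-1)^2/2}\le N^{3i}\eta .$$
This proves (7).

By (3), the complement of $\Omega=\Omega_l$ has probability at most $2e^{-\sqrt n}$. There the error is at most $M+N\|z\|/\sqrt n$, which contributes less than $N^{-3K}$ in $L^2$. Item 3 follows. ∎

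*Proof of Corollary 3.4.* Convolve each block with $\mathcal N(0,\delta^2I)$, where $\delta=n^{-ca-2}$. The blocks remain $L$-Lipschitz, and the output of the network moves by at most $1/n$. We can take all the sets $D_i$ to be balls centered at 0 of radius $n^{O(ca+1)}$.

A hidden unit with weight vector $w$ becomes a ridge function whose profile $h$ has $|h'|\le\|w\|$ and $|h''|\le\|w\|/\delta$. Subtract $h(0)$ and cut off smoothly outside the relevant interval. The one-dimensional bound [LGMRA17, Lemma A.6],
$$\int|\omega\hat h(\omega)|\,d\omega\le2^{-1/2}\Big(\int|h'|^2+|h''|^2\Big)^{1/2},$$
shows that each unit is $n^{O(ca+1)}$-Barron. So is each coordinate of each block.

For small $c$ and large $a_0$, the smoothed network is therefore an $(l,n^a,L)$-chain. Apply Theorem 3.1, whose lower bound exceeds $2/n$. ∎
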